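\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\lit}{\ell^{\star}_{\mathrm{it}}}
\newcommand{\lc}{\ell^{\mathrm{c}}_{\mathrm{it}}}

\title{Secure Decentralized Pliable Index Coding with General Side Information: Undecidability and the Worst-Case Cost of Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies secure decentralized Pliable Index CODing (PICOD) with arbitrary side information. The users broadcast to one another until each has decoded one new message, and no user may learn anything about any other single message that it lacks. For circular shift side information and linear codes, the infeasible cases are known, and removing the central server costs a factor of about three when the side information sets are small. We show that the general problem behaves very differently. With zero error and zero leakage, feasibility has a sharp threshold in the number $s$ of messages held by each user. For $s\le 2$ we list all feasible instances. For every $s\ge 3$ feasibility is {\it undecidable}, with or without a linear encoding constraint, even for instances that a server solves securely with two transmissions. When the sizes of the side information sets are unrestricted, feasibility with vanishing leakage rate is also undecidable, and some feasible instances have no linear code. Finally, for infinitely many $m$ there is an instance with $m$ messages and $s=3$ in which a server needs two transmissions and the users need $m-O(\log m)$. Among instances with a secure decentralized linear code, this gap of about $m/2$ is the largest possible to first order.
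\end{abstract}

\section{Introduction}

In Index Coding (IC), $n$ users share a noiseless broadcast channel. Each holds a subset of $m$ independent messages and asks for one more, and the goal is to serve all of them with few transmissions. The problem considered here, due to Liu and Tuninetti~\cite{LTsecure}, changes this model in three ways.

\paragraph{Pliability}
In Pliable Index CODing (PICOD) the code designer decides which new message each user receives~\cite{BF}. With this freedom, $O(\log^2 n)$ transmissions suffice for every side information structure~\cite{BF,SF}.

\paragraph{Decentralized Communication}
Without a server, each transmission must be computed by one of the users. Porter and Wootters showed that this at most doubles the length of a linear index code, whatever the side information~\cite{PW}. The pliable version was studied in~\cite{LTdec}.

\paragraph{Secure Communication}
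Individual security asks that a user learn nothing about any single message other than those it holds and the one it decodes~\cite{private}. It was brought to PICOD with circular shift side information in~\cite{SR,LTprivate}. Under this constraint a code need not exist at all.

The work in~\cite{LTsecure} combined the three features and asked two questions: which instances are feasible, and what does decentralization cost? It considered the case where each user holds $s$ cyclically consecutive messages. For linear codes it found several infeasible cases and a gap of about three between the decentralized and centralized lengths. The list of linearly infeasible circular cases was completed in~\cite{LTopt}, where the converse was also matched up to an additive constant and other side information structures were left for future work. A variant with unequal side information sizes and a target data size appears in~\cite{target}. To our knowledge, neither question had been answered for general side information.

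{\bf Contribution and Paper Organization:}
We address both questions for general side information.
\begin{enumerate}

\item
Suppose each user holds $s$ messages. For $s\le2$ we find all feasible instances. For every $s\ge3$ no algorithm decides feasibility, or feasibility by linear codes. This holds even for instances that need only two transmissions once either security or decentralization is dropped.

\item
With no restriction on the sizes of the side information sets, feasibility remains undecidable when a vanishing leakage rate is allowed. Moreover, an instance can be feasible and have no linear code.

\item
Under security, the cost of decentralization is not bounded by any constant. It reaches $m/2-O(\log m)$ for $s=3$, and it is at most $m/2$ whenever $m\ge4$ and a secure decentralized linear code exists. It can grow linearly in $m$ even if all secure codes deliver the same messages.

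\end{enumerate}

The closest work in technique concerns matroids and network coding. K\"uhne and Yashfe~\cite{KY} and Li~\cite{Li} reduced word problems for groups to questions about entropies, and Yashfe~\cite{Yashfe} did so for limits of entropies. From~\cite{KY} we borrow two ideas: reading permutations off a joint distribution, and using approximate representations of a solvable group. Group labellings of graphs were related to two-dimensional complexes in~\cite{DFP}. These results do not apply directly to PICOD. Here an instance prescribes neither the demands nor a rate, and no user may be able to decode two messages. Our reduction forces the demands through security and decentralization, and spreads the group over a simplicial complex so that each user decodes exactly one message.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:infeasible} proves the infeasibility statements, and Section~\ref{sec:converse} the lower bounds on the length. Section~\ref{sec:ach} gives the codes and completes the proofs.

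\begin{table*}
\centering
\caption{Feasibility and cost of decentralization for PICOD.}
\begin{tabular}{|c|c|c|c|}
\hline
 & Without security & Secure, circular shifts~\cite{LTsecure,LTopt} & Secure, any $s$-uniform instance (this paper)\\
\hline
Feasibility & always & explicit list (linear codes) & explicit list for $s\le 2$, undecidable for $s\ge 3$\\
\hline
Multiplicative gap & at most $2$ (linear codes)~\cite{PW} & about $3$ for $s\ll m$ (linear codes) & as large as $m/2-O(\log m)$ for $s=3$ (all codes)\\
\hline
\end{tabular}
\label{table:summary}
\end{table*}

\section{System Model}
\label{sec:model}

We write $[m]:=\{1,\dots,m\}$, $A+i:=A\cup\{i\}$, $A-i:=A\setminus\{i\}$ and $W_A:=(w_i:i\in A)$. Sums of messages are bitwise modulo~2.
\begin{enumerate}

\item
The messages $w_1,\dots,w_m$ are independent and uniform on $\{0,1\}^{\kappa}$. The code designer chooses $\kappa$.

\item
An {\it instance} is a family of sets $A_j\subsetneq[m]$, $j\in[n]$, whose union is $[m]$. User $j$ holds $W_{A_j}$, and we identify a user with its set. The instance is {\it $s$-uniform} if $|A_j|=s$ for all $j$.

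\item
A {\it decentralized code} produces a sequence $X=(X_1,X_2,\dots)$ of finitely many bit strings, with fixed lengths and fixed senders. Each $X_\tau$ is drawn from a distribution that depends only on the side information of its sender and on $X_{<\tau}$. In a {\it centralized code}, $X$ may depend on all messages. The {\it length} $\ell$ is the number of bits in $X$ divided by $\kappa$.

\item
A code is {\it linear} if every broadcast is an $\mathbb F_2$-linear function of the messages available to its sender. This includes scalar and vector linear codes over all fields of characteristic two.

\item
A code is {\it secure} if there are indices $d_j\notin A_j$ such that, with $\bar A_j:=A_j+d_j$, for all $j\in[n]$,
\begin{align}
H(w_{d_j}\mid X,W_{A_j})&=0, \label{eq:dec}\\
I(w_i;X,W_{A_j})&=0,\quad \forall i\notin\bar A_j. \label{eq:sec}
\end{align}
We call $\bar A_j$ the {\it closure} of user $j$.

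\item
An instance is {\it feasible} if it has a secure decentralized code. It is {\it asymptotically feasible} if, for every $\epsilon>0$, some decentralized code makes the left sides of~\eqref{eq:dec} and~\eqref{eq:sec} at most $\epsilon\kappa$.

\item
The infimum of the lengths of secure codes is denoted by $\lit$ for decentralized codes, $\ell^\star$ for decentralized linear codes, and $\lc$ for centralized codes.

\end{enumerate}

The encoders in~\cite{LTsecure} are deterministic and ignore earlier broadcasts. All codes that we construct are of that kind, so our results hold in that model as well.

Adding a message that every user holds does not affect feasibility. A code for the old instance works for the new one. Conversely, a random string sent as the first broadcast can play the role of the added message. In particular, users with empty side information can always be avoided.

\section{Main results and Discussion}
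\label{sec:main}

\begin{thm}[\bf One or two messages per user]
\label{thm:small}
A 1-uniform instance is feasible if and only if $m=2$. A 2-uniform instance, viewed as a graph $G$ on $[m]$ whose edges are the users, is feasible if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] every component of $G$ has exactly three vertices;
\item[(b)] there are two vertices such that every edge contains exactly one of them;
\item[(c)] there is a vertex $z$ each of whose neighbors lies in a two-vertex component of $G-z$.
\end{enumerate}
The feasible instances have linear codes with $\kappa=1$. The others are not even asymptotically feasible.
\end{thm}

\begin{thm}[\bf Undecidability]
\label{thm:undec}
Fix any $s\ge3$. None of the following can be decided by an algorithm:
\begin{enumerate}
\item whether an $s$-uniform instance is feasible;
\item whether an $s$-uniform instance has a secure decentralized linear code;
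\item whether an instance, not necessarily uniform, is asymptotically feasible.
\end{enumerate}
This remains true for instances that have both a secure centralized linear code of length~2 and a non-secure decentralized linear code of length~2.
\end{thm}

\begin{thm}[\bf Linear codes are insufficient]
\label{thm:nonlin}
There is a non-uniform instance that is feasible with $\kappa=2$ and has no secure linear code, centralized or decentralized, for any $\kappa$.
\end{thm}

\begin{thm}[\bf Cost of decentralization]
\label{thm:gap}
The following hold.
\begin{enumerate}
\item For $k\ge3$ and $m=2^k+3$, there is a 3-uniform instance with
\begin{align}
\lc=2,\qquad \lit=\ell^\star=m-k-3.
\end{align}
\item Every instance with $m\ge4$ and $\ell^\star<\infty$ satisfies $\ell^\star\le\frac m2\,\lc$.
\item For $t\ge4$ and $m=2t+5$, there is a non-uniform instance in which all secure codes, centralized or not, have the same indices $d_j$, and
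\begin{align}
\lc\le3,\qquad t-2\le\lit\le\ell^\star\le t+2.
\end{align}
\end{enumerate}
\end{thm}

Table~\ref{table:summary} compares these results with earlier ones. We add a few comments.
\begin{itemize}

\item
Instances with a secure linear code can be enumerated by exhaustive search. By Theorem~\ref{thm:undec}, the linearly infeasible 3-uniform instances cannot be enumerated, so the lists in~\cite{LTsecure,LTopt} have no effective general counterpart. Likewise, no computable function of $m$ bounds the smallest $\kappa$ for which a linear code exists.

\item
Applied to a cycle, Theorem~\ref{thm:small} shows that the circular case $s=2$, $m\ge5$ is infeasible for all codes. The proof in~\cite{LTsecure} restricts the encoders.

\item
In part~1 of Theorem~\ref{thm:gap}, the server can choose desired messages that the users cannot deliver securely. Part~3 shows that the gap does not depend on this freedom. There it is caused by relaying alone.

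\item
We do not know whether asymptotic feasibility is undecidable for $s=3$, or whether linear codes can be insufficient for $s=3$.

\end{itemize}

We rely on three published results.
\begin{enumerate}
\item[(F1)] No algorithm decides, given a finite presentation of a group $\Gamma$ and a word $g$, whether $g$ is trivial in every finite quotient of $\Gamma$ (Slobodskoi~\cite{Slob}; see also~\cite{BW}).
\item[(F2)] There is a finitely presented solvable group $\Gamma$ for which no algorithm decides whether a given word is trivial in $\Gamma$ (Kharlampovich~\cite{Khar}).
\item[(F3)] There is an acyclic network with unit capacity edges that is solvable over an alphabet of size four and has no linear solution over any finite field in any vector dimension (Dougherty, Freiling and Zeger~\cite{DFZ}).
\end{enumerate}

\section{Infeasible cases}
\label{sec:infeasible}

\paragraph{Profiles and cuts}
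The {\it profile} of a secure code is $h(B):=H(W_B\mid X)/\kappa$. For an asymptotically feasible instance, take codes with $\epsilon\to0$. Pass to a subsequence along which the $d_j$ are constant and these ratios converge, and let $h$ be the limit. In both cases $h$ obeys the Shannon inequalities and $h(i)\le1$. We write $h(B|C):=h(B\cup C)-h(C)$, and say that $C$ {\it determines} $B$ if this is zero.

Since $A_j$ determines $\bar A_j$, security gives
\begin{align}
h(i|B)=1\quad\text{if } B\subseteq\bar A_j \text{ and } i\notin\bar A_j. \label{eq:closed}
\end{align}
Hence a message with $h(i)<1$ lies in every closure. We also recover the mimicking argument of~\cite{LTprivate,LTsecure}:
\begin{align}
A_k\subseteq\bar A_j\ \Longrightarrow\ d_k\in\bar A_j. \label{eq:mimic}
\end{align}
These facts hold for centralized codes too. Decentralization enters through the next lemma, a variant of a standard bound for public discussion~\cite{AC,Maurer}.

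\begin{lem}
\label{lem:cut}
Partition $[m]$ into $S,S',C$, and let $J$ be the set of users that meet both $S$ and $S'$. Every decentralized code satisfies
\begin{align}
I(W_S;W_{S'}\mid X,W_C)\le\sum_{j\in J}\iota_j ,
\end{align}
where $\iota_j$ is at most $I(W_{A_j};X\mid W_C)$ and at most the number of bits sent by user $j$.
\end{lem}

\begin{IEEEproof}
Before any broadcast the left side is zero. Let $Y=(X_{<\tau},W_C)$. Conditioning further on $X_\tau$ changes it by
\[
I(W_S;X_\tau\mid W_{S'},Y)-I(W_S;X_\tau\mid Y),
\]
and this change is symmetric in $S$ and $S'$. If the sender holds nothing in $S$, the first term is zero. So the change is nonpositive unless the sender $j$ is in $J$. In that case it is at most $I(W_{[m]};X_\tau\mid Y)=I(W_{A_j};X_\tau\mid Y)$. Let $\iota_j$ be the sum of these terms over the broadcasts of user $j$. The chain rule gives the first bound on $\iota_j$, and the second is immediate.
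\end{IEEEproof}

\paragraph{Case $s=1$}
By Lemma~\ref{lem:cut} with $S=A_j$ and $C=\emptyset$, we have $h(d_j)=h(d_j|A_j)=0$. So every desired message lies in every closure. There are at least two desired messages, since a holder of $d_1$ desires another one. Closures have size two, so they all coincide and $m=2$.

\paragraph{Case $s=2$}
Suppose first that $h(z)<1$ and $h(z'|z)<1$ for some $z\ne z'$. By~\eqref{eq:closed}, every closure contains $z$ and $z'$, so every edge contains at least one of them. If $\{z,z'\}$ is not an edge, (b) holds. If it is an edge and desires $d$, then by~\eqref{eq:mimic} every closure equals $\{z,z',d\}$. Then $m=3$ and (a) holds.

Otherwise, let $C=\{z\}$ if some $z$ has $h(z)<1$, and let $C=\emptyset$ if there is no such $z$. Then $C$ lies in every closure, and $h(i|C)=1$ for all $i\notin C$. Call an edge $\{a,b\}$ of $G-C$ {\it active} if $h(a,b|C)<2$. For an active edge, $h(b|C+a)<1$ and $h(a|C+b)<1$. By~\eqref{eq:closed},
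\begin{itemize}
\item[(i)] a closure that contains one end of an active edge contains the other.
\end{itemize}
An inactive edge has $I(w_a,w_b;X\mid W_C)=o(\kappa)$. Let $S$ be the set of vertices reachable from $A_j\setminus C$ along active edges, and let $S'=[m]\setminus(S\cup C)$. Lemma~\ref{lem:cut} gives $h(i|S\cup C)=h(i|C)=1$ for $i\in S'$. Therefore,
\begin{itemize}
\item[(ii)] either $d_j\in C$, or a path of active edges joins $d_j$ to $A_j\setminus C$.
\end{itemize}

Let $C=\emptyset$, and let $Q$ be the component of $d_j$ in the graph of active edges. By (i) and (ii), $Q\subseteq\bar A_j$ and $|Q|\ge2$. If $|Q|=2$, then $Q$ is itself a user and violates (ii). Thus $Q=\bar A_j$. By (i), every edge that meets $Q$ has closure $Q$. So $Q$ is a component of $G$, and (a) holds.

Let $C=\{z\}$, and let $a$ be a neighbor of $z$. By (ii) for the user $\{z,a\}$, there is an active edge $\{a,b\}$. Every edge $e$ of $G-z$ has closure $e+z$. By (i), if $e$ meets $\{a,b\}$ then $e=\{a,b\}$. So (c) holds. This proves the necessity part of Theorem~\ref{thm:small}.

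\paragraph{Forcing the demands for $s=3$}
A {\it triple system} is a family $\mathcal T$ of 3-subsets of a finite set $P$ of points, such that two triples share at most one point and every point is in at least two triples. Its instance has message set $P\cup\{z,f_0,f_1,f_2\}$ and the following users:
\begin{itemize}
\item the user $F=\{f_0,f_1,f_2\}$;
\item for each $T\in\mathcal T$, the four 3-subsets of $T+z$;
\item possibly some further subsets of $P$, called {\it monitors}.
\end{itemize}

\begin{lem}
\label{lem:force}
Every decentralized profile of such an instance has $h(z)=0$ and satisfies:
\begin{itemize}
\item[(R1)] any two points of a triple determine the third;
\item[(R2)] $h(a|B)=1$ if $B$ is a triple or a monitor and $a\in P\setminus B$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $y$ be the message desired by $F$. No other user meets $F$, so Lemma~\ref{lem:cut} gives $h(y)=h(y|F)=0$. Hence $y$ lies in every closure.

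Suppose $y\in P$. Choose a triple $T=\{y,b,c\}$ and a second triple $T'=\{b,b',c'\}$ through $b$. The user $\{b,c,z\}$ has closure $T+z$. By~\eqref{eq:mimic} the user $T$ desires $z$, so $h(c,z|b,y)\le1$. On the other hand, the user $T'$ has closure $T'+y$, so $h(z|b,y)=1$. The user $\{b,b',z\}$ has closure $\{b,b',z,y\}$, so $h(c|b,y,z)=1$. These two equalities give $h(c,z|b,y)=2$, a contradiction.

Thus $y=z$, and each triple or monitor $B$ has closure $B+z$. Now (R2) follows from~\eqref{eq:closed}. By~\eqref{eq:mimic}, the user $T+z-a$ desires $a$ for each $a\in T$. Since $h(z)=0$, this is (R1).
\end{IEEEproof}

Given two distinct points, some triple contains the first and not the second. So (R2) also gives $h(a,b)=2$ for all $a\ne b$ in $P$.

\paragraph{Instances from groups}
Take a finite presentation of a group $\Gamma$ and a word $g$. Add two generators $\xi,\eta$ and the relator $\eta^{-1}[g,\xi]$, where $[g,\xi]:=g\xi g^{-1}\xi^{-1}$. The result presents the free product $\Gamma*\langle\xi\rangle$. By adding relators of the form $\sigma\sigma^{-1}$, we may assume that every generator occurs in a relator.

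We triangulate the presentation complex as follows. Take one 3-cycle for each generator, all sharing one base vertex $u_0$. A relator traces a closed walk $x_1,\dots,x_l$ in this graph. For each relator add new vertices $y_1,\dots,y_l,o$ and the faces
\[
\{x_i,x_{i+1},y_i\},\quad\{x_{i+1},y_i,y_{i+1}\},\quad\{y_i,y_{i+1},o\},
\]
with indices modulo $l$. These faces attach a disc along the walk. We obtain a connected simplicial complex $\mathcal K$ with fundamental group $\Gamma*\langle\xi\rangle$, in which every edge lies in a face. Let $\gamma=(u_0,u_1,u_2)$ be the 3-cycle of $\eta$. It represents $[g,\xi]$ and is not a face.

Let $V$ and $E$ be the sets of vertices and edges of $\mathcal K$, and let $P=V\cup E$. Take the triple $\{u,v,uv\}$ for each edge and the triple $\{uv,vv',uv'\}$ for each face. They form a triple system. Fix a vertex $p$ outside $\gamma$, and define two instances.
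\begin{itemize}
\item $\mathcal I(\Gamma,g)$ has the single monitor $M=\{u_0u_1,u_1u_2,p\}$. It is 3-uniform.
\item $\mathcal I^+(\Gamma,g)$ has in addition the monitors $M_i$, $1\le i<|V|$. Here $V$ is ordered arbitrarily, and $M_i$ consists of the first $i$ vertices and all edges between them.
\end{itemize}
Both can be computed from the presentation and $g$.

\begin{lem}
\label{lem:exact}
If $g$ is trivial in every finite quotient of $\Gamma$, then $\mathcal I(\Gamma,g)$ is not feasible.
\end{lem}

\begin{IEEEproof}
Take a secure decentralized code, and condition on a value of $X$ that has positive probability. The conditional entropies in (R1) and (R2) take their extreme values $0$ and $\kappa$, so both properties hold under this conditioning. Let $\Sigma=\{0,1\}^\kappa$.

For an edge $uv$, the pair $(w_u,w_v)$ is uniform on $\Sigma^2$. By (R1), $w_{uv}=\phi_{uv}(w_u,w_v)$ for a Latin square $\phi_{uv}$. For a face $\{u,v,v'\}$, the triple $(w_u,w_v,w_{v'})$ is uniform on $\Sigma^3$, by (R2) for $B=\{u,v,uv\}$.

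Fix an outcome $\omega\in\Sigma^P$ of positive probability. For each ordered edge define a permutation $\pi_{uv}$ of $\Sigma$ by
\[
\phi_{uv}(\alpha,\pi_{uv}(\alpha))=\omega_{uv},\quad\forall\alpha\in\Sigma .
\]
Then $\pi_{vu}=\pi_{uv}^{-1}$. Consider a face $\{u,v,v'\}$ and any $\alpha$. Some outcome of positive probability has
\[
(w_u,w_v,w_{v'})=\big(\alpha,\ \pi_{uv}(\alpha),\ \pi_{vv'}\pi_{uv}(\alpha)\big).
\]
This outcome agrees with $\omega$ on the edges $uv$ and $vv'$. By (R1) it also agrees on $uv'$. Hence $\pi_{uv'}=\pi_{vv'}\pi_{uv}$.

Composing permutations along closed walks therefore defines an action of $\Gamma*\langle\xi\rangle$ on the finite set $\Sigma$. By assumption $g$ acts trivially, and so does $[g,\xi]$. Thus
\[
\pi_{u_0u_2}=\pi_{u_1u_2}\pi_{u_0u_1}
\]
for every choice of $\omega$. Since $\pi_{uv}$ and $\omega_{uv}$ determine each other, $w_{u_0u_2}$ is a function of $w_{u_0u_1}$ and $w_{u_1u_2}$. This contradicts (R2) for $M$.
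\end{IEEEproof}

\paragraph{Vanishing leakage}
With a small leakage there are no Latin squares. We instead copy random variables until a disc bounded by $\gamma$ becomes embedded.

\begin{lem}
\label{lem:asym}
If $g$ is trivial in $\Gamma$, then $\mathcal I^+(\Gamma,g)$ is not asymptotically feasible.
\end{lem}

\begin{IEEEproof}
Suppose $h$ is a limiting profile. Let $V_\gamma$ and $E_\gamma$ be the sets of vertices and edges of $\gamma$. By (R2), the monitors $M_i$ give $h(V)=|V|$, and the monitor $M$ gives $h(E_\gamma)=3$.

{\it Step 1: copying a vertex.}
Let $U$ consist of a vertex $u$ and its edges, and let $R=P\setminus U$. For each code in the sequence, draw new variables $W_{U'}$ from the conditional law of $W_U$ given $(X,W_R)$, conditionally independently of $W_U$. This is the copy construction of Zhang and Yeung~\cite{ZY}. After passing to a subsequence, $h$ extends to the new variables. They are indexed by a twin $u'$ of $u$ and its edges, where $u'$ receives a copy of every edge and face at $u$.

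Each new triple has the same joint law with $X$ as an old one, so (R1) still holds. The set $V-u\subseteq R$ determines $R$, so
\[
h(u'|P)=h(u'|R)=h(u|R)=h(u|V-u)=1 .
\]
Thus $h(V+u')=|V|+1$, and the step can be repeated. We may therefore replace each vertex by any number of twins, while keeping (R1) and the independence of the vertices.

{\it Step 2: an embedded disc.}
The cycle $\gamma$ is null-homotopic. By simplicial approximation, there is a simplicial map from a triangulated disc $D$ to $\mathcal K$ that takes the boundary of $D$ isomorphically onto $\gamma$. Choose $D$ with the fewest vertices. Then no edge is mapped to a vertex (cf.~\cite{JS}). Indeed, a 3-cycle through such an edge must bound a face, since otherwise its inside could be replaced by one face. The edge could then be contracted, giving a smaller disc.

Send the interior vertices of $D$ to distinct new twins of their images. This embeds $D$ in the enlarged complex, with boundary $\gamma$. If $D$ has $N$ vertices, then $h$ takes the value $N$ on its vertex set.

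{\it Step 3: the boundary is dependent.}
Choose a spanning tree of $D$ that consists of $u_0u_1$, $u_1u_2$ and a set $E'$ of $N-3$ other edges. The edges outside this tree form a spanning tree of the planar dual, which we root at the outer face. Process the inner faces from the leaves towards the root. By (R1), the edge from a face to its parent is determined by the other two edges of the face. Hence the $N-1$ tree edges determine all edges of $D$, and
\[
h(E_\gamma\cup E')\le N-1 .
\]
By (R1) again, $V_\gamma\cup E'$ determines all $N$ vertices, and $V_\gamma$ determines $E_\gamma$. Therefore
\[
h(E'|E_\gamma)\ge h(E'|V_\gamma)\ge N-3 .
\]
Subtracting gives $h(E_\gamma)\le2$, a contradiction.
\end{IEEEproof}

\paragraph{An instance with no linear code}
\label{par:network}
The {\it kernel} of a linear code is the set of message vectors for which $X=0$. User $j$ decodes $w_i$ if and only if every kernel vector that vanishes on $A_j$ vanishes at $i$. It learns nothing about $w_i$ if and only if these vectors take every value at $i$.

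Let $\mathcal N$ be the set of sources and edges of the network in (F3), and let $\mathcal S\subseteq\mathcal N$ be the set of sources. A {\it requirement} $(I,v)$, with $v\notin I$, says that the value $y_v$ is a function of the values $y_I$. There is one for each edge $v$, where $I$ is the set of inputs of its tail. There is also one for each demand, where $I$ is the set of inputs of the receiver and $v$ is the demanded source.

Our instance has a message $z$ and a group of three messages $v^1,v^2,v^3$ for each $v\in\mathcal N$. Let $\hat I$ denote the union of the groups of all $v\in I$. The users are:
\begin{itemize}
\item[(U1)] $\emptyset$, and $\{i\}$ for every message $i\ne z$;
\item[(U2)] $\hat{\mathcal N}$, and $\hat{\mathcal N}-v^1-v^2$ and $\hat{\mathcal N}-v^1-v^3$ for each $v\in\mathcal N$;
\item[(U3)] $\hat{\mathcal S}-v^1$ for each $v\in\mathcal S$;
\item[(U4)] $\hat I\cup\{v^1,v^2,v^3\}$ and $\hat I\cup\{z,v^2,v^3\}$ for each requirement $(I,v)$.
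\end{itemize}
Suppose $X=\sum_iG_iw_i$ is a secure linear code, possibly centralized. By~\eqref{eq:mimic} and (U1), the user $\emptyset$ desires $z$. So all users without $z$ desire $z$, and all kernel vectors have $w_z=0$. By~\eqref{eq:mimic}, the second user in (U4) desires $v^1$.

Security at the users (U2) shows that $G_{v^1},G_{v^2},G_{v^3}$ have the same column space. Write $G_{v^k}=G_{v^1}B_{v,k}$ for $k=2,3$, and put
\[
y_v:=w_{v^1}+B_{v,2}w_{v^2}+B_{v,3}w_{v^3}.
\]
Then $X=G_zw_z+\sum_vG_{v^1}y_v$. Let $\mathcal Y$ be the space of all $y$ with $\sum_vG_{v^1}y_v=0$. Every kernel vector gives an element of $\mathcal Y$. Conversely, each $y\in\mathcal Y$ comes from the kernel vector with $w_{v^1}=y_v$ for all $v$ and all other entries zero.

Decoding in (U4) now shows that $y_I=0$ implies $y_v=0$ on $\mathcal Y$. So $y_v$ is a linear function of $y_I$ on $\mathcal Y$, for each requirement. Security in (U3) shows that any one source can take any value while the others are zero. Hence every tuple of source values extends to an element of $\mathcal Y$. Since the network is acyclic, these linear functions solve it, contrary to (F3).

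\section{Converse bounds}
\label{sec:converse}

\paragraph{Projective instance}
Let $P=\mathbb F_2^k\setminus\{0\}$ with $k\ge3$, and let $\mathcal T$ consist of all triples with sum zero. Take the instance of this triple system with no monitors. It is 3-uniform and has $m=2^k+3$. By Lemma~\ref{lem:force}, $h(z)=0$ and a basis of $\mathbb F_2^k$ determines all of $P$. So every secure decentralized code has
\begin{align}
\ell\ge\frac{I(W_{P+z};X)}{\kappa}=2^k-h(P+z)\ge2^k-k. \label{eq:proj}
\end{align}

\paragraph{Ring instance}
Take messages $z,x,y,x',y'$ and $t\ge4$ disjoint pairs $Z_1,\dots,Z_t$ of {\it key messages}, with indices modulo $t$. User $R_i$ holds $Z_i\cup Z_{i+1}$. In addition, $R_1$ holds $z,x$ and $R_3$ holds $z,y$. The other $t-2$ users on the ring are {\it relays}. They lie on two arcs, $R_2$ and $R_4,\dots,R_t$. The remaining users are $\emptyset$, the singleton of each key message, and
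\[
\{z,x\},\quad\{z,y\},\quad\{z,x'\},\quad\{z,y'\},\quad\{x',y'\}.
\]

We first find the demands of any secure code, centralized or not. The message desired by $\emptyset$ lies in every closure, and by~\eqref{eq:mimic} it is not a key message. Suppose it is $x$. Then the user $\{z,x\}$ is contained in the two closures $\{z,x,y\}$ and $\{z,x,x'\}$, which contradicts~\eqref{eq:mimic}. The cases $y,x',y'$ are symmetric. So every user without $z$ desires $z$.

By~\eqref{eq:mimic}, $\{z,x'\}$ desires $y'$ and $\{z,y'\}$ desires $x'$. Suppose $\{z,x\}$ desires $i$. Then $h(i|x)=0$ and $h(i)=1$, so $h(x|i)=0$. Unless $i=y$, the user $\{i\}$ or the user $\{x',y'\}$ would learn $x$. Thus $x$ and $y$ determine each other, which fixes the remaining demands.

Now consider a decentralized code and a relay $R_i$. Choose a relay $R_j$ on the other arc, and let $C=R_j+z$. Deleting $R_i$ and $R_j$ splits the ring into two paths, one containing $R_1$ and the other $R_3$. Let $S'$ be the set of messages outside $C$ that are held on the second path, and let $S=[m]\setminus(S'\cup C)$. Only $R_i$ meets both $S$ and $S'$. We have $x\in S$, and the user $R_3\subseteq S'\cup C$ decodes $x$. By security at $R_j$,
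\[
I(W_S;W_{S'}\mid X,W_C)\ge H(w_x\mid X,W_C)=\kappa .
\]
By Lemma~\ref{lem:cut}, $R_i$ sends at least $\kappa$ bits. Summing over the relays gives $\lit\ge t-2$.

\section{Achievable schemes}
\label{sec:ach}

\paragraph{Case $s\le2$}
Let $\kappa=1$. For $s=1$ and $m=2$, send both messages. In case (a), send $w_a+w_b$ for each edge $\{a,b\}$ of a spanning forest. In case (b), send the two distinguished messages. In case (c), send $w_z$, and send $w_a+w_b$ for each two-vertex component $\{a,b\}$ of $G-z$. In every case each user can solve for exactly one new bit. Under a linear code, a bit that cannot be solved for remains uniform. This completes the proof of Theorem~\ref{thm:small}.

\paragraph{Two transmissions for any triple system}
A server sends $w_{f_0}$ and $w_{f_1}+w_{f_2}+w_z$. The user $F$ decodes $w_z$. Every other user decodes $w_{f_0}$ and misses both $w_{f_1}$ and $w_{f_2}$, so the code is secure. Without security, the users can simply send $w_{f_0}$ and $w_z$. Both codes work for any choice of monitors.

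\paragraph{Codes from group actions}
The next lemma is the counterpart of Lemmas~\ref{lem:exact} and~\ref{lem:asym}.

\begin{lem}
\label{lem:ach}
If $g$ is nontrivial in some finite quotient of $\Gamma$, then $\mathcal I(\Gamma,g)$ has a secure decentralized linear code. If $\Gamma$ is solvable and $g$ is nontrivial in $\Gamma$, then $\mathcal I^+(\Gamma,g)$ is asymptotically feasible.
\end{lem}

\begin{IEEEproof}
{\it Step 1: the code.}
Assign an invertible binary $\kappa\times\kappa$ matrix $Q_{uv}$ to each ordered edge, with $Q_{vu}=Q_{uv}^{-1}$. The {\it defect} of a 3-cycle $f=(u,v,v')$ is
\[
\delta(f):=\rk(Q_{v'u}Q_{vv'}Q_{uv}-\mathrm{Id}).
\]
It does not depend on the order of the vertices. One user sends $w_z$. For each edge $u<v$ and each face $u<v<v'$, the user that holds the corresponding triple sends, respectively,
\begin{align}
&w_{uv}+w_v+Q_{uv}w_u, \label{eq:edge}\\
&w_{uv'}+w_{vv'}+Q_{vv'}w_{uv}. \label{eq:face}
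\end{align}
Every user without $z$ decodes $w_z$, and the user $T+z-a$ decodes $w_a$, with zero error. We claim that each leakage in~\eqref{eq:sec} is at most
\begin{align}
\kappa-\delta(\gamma)+\sum_{\text{faces }f}\delta(f). \label{eq:leak}
\end{align}

The messages $f_0,f_1,f_2$ are not used. Concerning $W_P$, the users $F$ and $T+z-a$ know no more than the user $T$. So it suffices to consider a triple or monitor $B$ and a point $a\notin B$. If $B$ is the triple of a face, we drop one of its edges, since that message follows from the other two and~\eqref{eq:face}.

Given the broadcasts~\eqref{eq:edge}, the broadcast~\eqref{eq:face} is equivalent to $(Q_{uv'}+Q_{vv'}Q_{uv})w_u$, whose entropy is $\delta(f)$. Thus the face broadcasts add at most $\sum_f\delta(f)$ to any leakage. Condition now only on $w_z$ and~\eqref{eq:edge}. The vertex messages remain independent and uniform, and $w_{uv}$ equals $w_v+Q_{uv}w_u$ up to a known constant.

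Let $U$ be the set of vertices that belong to $B$ or to an edge in $B$. If $a$ is a vertex outside $U$, or an edge with an end outside $U$, then $w_a$ is uniform given $W_U$, and hence given $W_B$. This covers all $a\notin B$ when $B$ is the triple of an edge or a monitor $M_i$. When $B$ comes from a face, it remains to consider $a\in U$. That vertex and the two retained edges are in bijection with $W_U$, so $w_a$ is again uniform.

Finally, let $B=M$. The pair $(W_M,w_{u_0})$ is in bijection with $W_U$, so $w_{u_0}$ is uniform given $W_M$. Given $W_M$, each vertex $u_i$ and each edge $pu_i$ that is present carries an invertible affine function of $w_{u_0}$. The edge $u_0u_2$ carries an affine function of $w_{u_0}$ of rank $\delta(\gamma)$. This proves~\eqref{eq:leak}.

{\it Step 2: the matrices.}
Assign a permutation of a finite set $\Omega$ to each generator of $\Gamma$. Suppose each relator of $\Gamma$ moves at most $\epsilon|\Omega|$ points and the word $g$ fixes at most $\epsilon|\Omega|$ points. Take a finite field $\mathbb F$ of characteristic two with $|\mathbb F|>|\Omega|$, and identify $\mathbb F^\Omega$ with $\mathbb F_2^\kappa$. Let $\rho$ send each generator of $\Gamma$ to its permutation matrix, and send $\xi$ to a diagonal matrix over $\mathbb F$ with distinct nonzero entries. Extend $\rho$ to words. The matrix $\rho([g,\xi])$ is diagonal, and its entry is $1$ exactly at the fixed points of $g$. So, with ranks over $\mathbb F_2$,
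\[
\rk(\rho([g,\xi])-\mathrm{Id})\ge(1-\epsilon)\kappa ,
\]
while $\rk(\rho(r)-\mathrm{Id})\le\epsilon\kappa$ for every relator $r$ of $\Gamma$.

Fix a spanning tree of $\mathcal K$. Through this tree, each ordered edge defines a loop at $u_0$, and so an element of $\Gamma*\langle\xi\rangle$. Fix a word for this element, with inverse words for opposite orientations, and let $Q_{uv}$ be its image under $\rho$. In the free group, the word around a face is a product of conjugates of relators of $\Gamma$ and their inverses. The word around $\gamma$ is $[g,\xi]$ times such a product. The number of factors is bounded by a constant $c$ that does not depend on $\Omega$. Since
\[
\rk(AB-\mathrm{Id})\le\rk(A-\mathrm{Id})+\rk(B-\mathrm{Id}),
\]
every face has $\delta(f)\le c\epsilon\kappa$, and $\kappa-\delta(\gamma)\le(c+1)\epsilon\kappa$. So~\eqref{eq:leak} is at most a constant times $\epsilon\kappa$.

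{\it Step 3: the permutations.}
If $g$ is nontrivial in a finite quotient, let $\Omega$ be that quotient, with the action by left multiplication. Then $\epsilon=0$ and the code is secure.

A solvable group is amenable, so it has finite subsets $\Omega$ with $|\sigma\Omega\setminus\Omega|=o(|\Omega|)$ for each generator $\sigma$. Extend left multiplication by $\sigma$, where it stays in $\Omega$, to a permutation of $\Omega$. Any fixed word then acts by left multiplication on all but $o(|\Omega|)$ points. If $g$ is nontrivial in $\Gamma$, we can therefore let $\epsilon\to0$.
\end{IEEEproof}

By Lemmas~\ref{lem:exact} and~\ref{lem:ach}, three statements are equivalent: $\mathcal I(\Gamma,g)$ is feasible, it has a secure decentralized linear code, and $g$ is nontrivial in some finite quotient of $\Gamma$. Adding $s-3$ messages held by all users makes the instance $s$-uniform and preserves this equivalence and the two short codes. So (F1) gives parts~1 and~2 of Theorem~\ref{thm:undec}. For the group in (F2), Lemmas~\ref{lem:asym} and~\ref{lem:ach} show that $\mathcal I^+(\Gamma,g)$ is asymptotically feasible if and only if $g$ is nontrivial. This gives part~3.

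\paragraph{A nonlinear code}
Consider the instance of Section~\ref{par:network} with $\kappa=2$, and put $\sigma_v=w_{v^1}+w_{v^2}+w_{v^3}$. The user $\hat{\mathcal N}$ runs the solution in (F3) on the source values $y_v=\sigma_v$, $v\in\mathcal S$. It sends $\sigma_v+y_v$ for each edge $v$. Another user sends $w_z$, which serves all users without $z$. The user $\hat I\cup\{z,v^2,v^3\}$ computes in turn $y_I$, $y_v$, $\sigma_v$ and $w_{v^1}$.

The broadcast depends only on $w_z$ and the sums $\sigma_v$. So a message in a group stays hidden from any user that also misses a second message of that group. The only other case is the message $v^1$ at the user $\hat{\mathcal S}-v^1$. This user holds no message of any edge, so each $\sigma_e+y_e$ is masked by an independent uniform $\sigma_e$. The code is secure, which completes the proof of Theorem~\ref{thm:nonlin}.

\paragraph{The largest possible gap}
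Suppose a secure centralized code has length less than~2. If $d_k\notin\bar A_j$ for some $j,k$, then
\begin{align*}
H(X)\ge{}& I(w_{d_j};X\mid W_{A_j})\\
&+I(w_{d_k};X\mid W_{\bar A_j\cup A_k})=2\kappa ,
\end{align*}
which is impossible. So the set $D$ of desired messages lies in every closure, and each user misses exactly one message of $D$. Let user~1 send the sum of the messages in $D-d_1$, and let another user send $w_{d_1}$. This code is secure and has length~2. Hence $\lc<2$ implies $\ell^\star\le2$.

In any linear code we can drop the bits that depend linearly on earlier ones, so $\ell^\star\le m$ whenever $\ell^\star$ is finite. Since $\lc\ge1$, we obtain $\ell^\star/\lc\le\max\{2,m/2\}$. This is part~2 of Theorem~\ref{thm:gap}.

\paragraph{Projective instance}
Let $\kappa=1$. The sums $\sum_{a\in T}w_a$, $T\in\mathcal T$, all vanish exactly when $a\mapsto w_a$ is a linear functional on $\mathbb F_2^k$. So they span a space of dimension $2^k-1-k$. The users send $w_z$ and a basis chosen among these sums, and every user decodes. For $a\in P\setminus T$, some linear functional vanishes on $T$ and not at $a$, so the code is secure. Its length $2^k-k=m-k-3$ meets~\eqref{eq:proj}. This exceeds~2, so $\lc\ge2$ by the previous paragraph, and the server's code above attains~2. This proves part~1 of Theorem~\ref{thm:gap}.

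\paragraph{Ring instance}
Let $\kappa=1$. A server sends $w_z$, $w_x+w_y$ and $w_{x'}+w_{y'}$, so $\lc\le3$. In the decentralized code the users send $w_z$ and $w_{x'}+w_{y'}$, and each $R_i$ sends the sum of all its messages other than $w_z$. The $t$ ring broadcasts add up to $w_x+w_y$, so every user decodes.

The kernel contains the indicator vector of each of the following sets:
\begin{itemize}
\item any pair $Z_i$, or the pair $\{x',y'\}$;
\item one message from every $Z_i$;
\item $x$, $y$, and one message from each of $Z_2,Z_3$;
\item $x$, $y$, and one message from each $Z_i$ with $i\ne2,3$.
\end{itemize}
The first two kinds protect $x'$, $y'$ and the key messages, the second being needed only against singleton users. The last kind protects $x$ and $y$ from $R_2$. The third protects them from every other user that holds neither. In each case the set can be chosen to contain the protected message and avoid the user's side information. So the code is secure and has length $t+2$, which completes the proof of Theorem~\ref{thm:gap}.

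\end{document}
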